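# Graded Smoothing: Competing with Every Graphon Deletion Scheme against Graph Injection on Ordered Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-aware bi-smoothing defends graph classifiers against $\rho$ injected nodes of degree at most $\tau$ by deleting nodes and edges at random. We ask how much a different deletion rule can gain under black-box certification. We compare all *graphon schemes*, in which nodes draw independent types that determine the survival probabilities of edges, and we allow arbitrary base classifiers.

We introduce *graded smoothing*, a two-parameter scheme that competes with all of them. Suppose clean graphs have at least $\rho\tau$ nodes, each with at most $d$ neighbors of smaller identifier. Whatever any graphon scheme certifies at radius $\rho$ with a constant vote margin, graded smoothing certifies at radius $\Omega(\rho/U)$, where $U=d\log\rho$. Its base classifier may read the random deletion mask and need not be efficient. The loss is nearly necessary: when $\rho\ge d^2$ and edge attributes are allowed, every graphon scheme that competes on all such tasks loses a factor $\Omega(\max\{\log\rho,\,U/\log U\})$. Bi-smoothing has no comparable guarantee. On a task defined on $n$-node trees, it cannot certify one injected node, whereas graded smoothing certifies $\Omega(n/(\tau\log^2 n))$.

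## 1. Introduction

Graph learning systems often accept nodes from anyone who can open an account. In a graph injection attack (GIA), an adversary exploits this by adding $\rho$ nodes with arbitrary features and at most $\tau$ edges each. A certified defense proves that no such attack changes a given prediction.

Lai, Zhu, Pan and Zhou [1] approached this problem through the choice of smoothing distribution. Independent edge deletion [2] rarely removes every injected edge. Their *node-aware bi-smoothing* also deletes whole nodes, which makes this event much more likely. Later work has used collective certificates, graph partitions and stronger base classifiers [3–7]. These results do not say how much could still be gained from the deletion rule itself.

**Are node deletion and edge deletion enough?** There are many alternatives. A few nodes could keep all their edges, or edges could survive only inside random buckets. Counting surviving edges does not rank these schemes, because one task needs complete neighborhoods while another needs many unrelated edges. A useful comparison must hold for every task, with each scheme given its best base classifier.

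**Our solutions.** We show that one simple scheme withstands this comparison. Give each node an independent uniform score $x_u\in(0,1]$, and keep the edge $uv$ when

$$x_ux_v\le\theta\qquad\text{or}\qquad\max\{x_u,x_v\}\le s.$$

We call this **graded smoothing**. The second condition is ordinary node deletion. The first creates nodes that keep every possible fraction of their edges, up to all of them.

The competitors are the graphon schemes of Section 2.2, which include bi-smoothing. Clean graphs must be *ordered sparse*: each node has at most $d$ neighbors with smaller identifiers. This covers every graph of maximum degree $d$. It also covers networks with arbitrarily large hubs in which nodes are numbered by arrival and each brings at most $d$ links.

Our contributions are as follows.

- **Universality.** On ordered sparse graphs with at least $\rho\tau$ nodes, graded smoothing with a suitable base classifier matches any constant-margin certificate of radius $\rho$ from any graphon scheme. It loses a factor $O(d\log\rho)$ in radius, independent of $\tau$ and of the graph size (Theorem 1 and Corollary 1).
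- **A separation.** On a family of trees, no parameters and no base classifier let bi-smoothing certify one injected node. Graded smoothing with a two-round message-passing classifier certifies $\Omega(n/(\tau\log^2n))$ (Theorem 2).
- **A lower bound.** For tasks with edge attributes and $\rho\ge d^2$, the loss $U=d\log\rho$ is optimal among graphon schemes up to a factor $O(\log U)$. For fixed $d$, it is optimal up to a constant (Theorem 3).

**Practical Implications.** Graded smoothing can be sampled in linear time and applies to both evasion and poisoning. Under the assumptions above, redesigning the graphon can improve on its radius by at most a factor $O(d\log\rho)$. Our results are theoretical, and the constants in the universality theorem are large.

**Organization.** Sections 2 and 3 set up the problem. Section 4 presents the scheme and its guarantee, and Section 5 describes its implementation. Section 6 gives the separation and the lower bound. Sections 7–9 discuss related work and limitations and conclude. Appendix A contains the full proofs.

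## 2. Background

### 2.1 Node Classification in Graphs

Nodes have identifiers in $[N]=\{1,\dots,N\}$, and a graph need not use all of them. Node features, including any training labels, and edge attributes come from arbitrary finite sets. We fix a query node whose label is to be predicted.

For a pair $e=uv$, the *record* $G_e$ is $0$ if $e$ is not an edge. Otherwise it lists the attribute of $e$ and the features of $u$ and $v$. Let $\mathcal G_d$ be the set of graphs in which every node has at most $d$ neighbors with smaller identifiers. A *task* is a set of graphs, each with a correct label for the query node.

### 2.2 Randomized Smoothing

A *mask* $M$ is a random set of pairs of identifiers, drawn independently of the graph. An edge survives if it lies in $M$. The resulting *sample* consists of $M$, the features of the query node, and the records $(G_e)_{e\in M}$.

A *base classifier* is any function of the sample. It may be randomized and may abstain. Isolated nodes other than the query node therefore have no influence, as assumed in [1]. In the poisoning setting, the base classifier trains on the sample and then predicts. The smoothed classifier returns the most likely label. Its *margin* is $p_A-p_B$, the difference between the two largest label probabilities.

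A **graphon scheme** gives the identifiers independent, identically distributed types $y_u$ from an arbitrary probability space. Given the types, it includes each pair $uv$ independently with probability $W(y_u,y_v)$, where $W$ is symmetric and measurable. Every mask on infinitely many identifiers whose law is invariant under relabeling is a mixture of such schemes, by the Aldous–Hoover theorem [8]. We write

$$\delta_W(y)=\mathbb E_{y'}W(y,y').$$

## 3. Problem Statement

### 3.1 Threat Model

Following [1], the attacker adds at most $\rho$ nodes, each of degree at most $\tau$. It chooses their features, edges and unused identifiers. The attacked graph need not belong to $\mathcal G_d$.

Certification is black-box. A label is *certified at radius $\rho$* if, under every such attack, it remains the unique winner even when the attacker chooses the vote on every sample containing an injected edge.

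### 3.2 Goal of Provable Defense

The **exposure** of a scheme is the probability that a node of degree $\tau$ keeps some edge:

$$\varepsilon(W)=\mathbb E\big[1-(1-\delta_W(y))^\tau\big].$$

Since $1-\tau\delta\le(1-\delta)^\tau\le e^{-\tau\delta}$,

$$\tfrac12\,\mathbb E\min\{1,\tau\delta_W(y)\}\ \le\ \varepsilon(W)\ \le\ \mathbb E\min\{1,\tau\delta_W(y)\}.\tag{1}$$

A scheme *attains confidence $p$* on a task if some base classifier outputs the correct label with probability at least $p$ on every graph of the task. We seek a single scheme of small exposure that attains high confidence whenever any scheme of small exposure does.

## 4. Universal Certified Robustness against GIA

### 4.1 Preliminary: Node-aware Bi-smoothing

Bi-smoothing deletes nodes with probability $p_n$ and edges with probability $p_e$. It is a graphon scheme with two types, and the quantity $\tilde p$ of [1] equals $(1-\varepsilon(W))^\rho$.

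For any graphon scheme, the radius at constant margin has order $1/\varepsilon(W)$. Part (a) below is the usual ablation argument [9], and part (b) extends Corollary 1 of [1].

**Proposition 1.** *Fix a graphon scheme $W$ and a base classifier.*

*(a) If $p_A-p_B>2\rho\,\varepsilon(W)$, the prediction is certified at radius $\rho$.*

*(b) If a prediction is certified at radius $\rho\ge1$ on a graph with at least $\rho\tau$ nodes and $\rho$ unused identifiers, then $\varepsilon(W)<(\ln2)/\rho$.*

*Proof.* Some injected edge survives with probability at most $\rho\,\varepsilon(W)$. Otherwise the clean and attacked samples coincide. This proves (a). For (b), inject $\rho$ disjoint stars with $\tau$ edges each. The attacker controls a share $1-(1-\varepsilon(W))^\rho$ of the votes, which must be below $1/2$. ∎

**Remark.** We use (a) because the condition $\tilde p\,(p_A-p_B+1)>1$ in Theorem 1 of [1] is not always sufficient. Conditioning on the loss of the injected edges changes the distribution of the clean node deletions.

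For example, take $K_5$ with a marked node $u$, and set $p_n=1/2$, $p_e=0$ and $\rho=\tau=1$. Vote $B$ if the surviving edges form one edge or one triangle avoiding $u$, or if an injected edge survives. Otherwise vote $A$. Then $p_B=5/16$ and $\tilde p\,(p_A-p_B+1)=33/32$. Attaching one node to $u$ nevertheless raises the vote for $B$ to $5/16+1/4=9/16$.

### 4.2 Graded Smoothing

Graded smoothing is the graphon scheme with uniform scores in $(0,1]$ and

$$\Gamma_{s,\theta}(x,x')=\mathbf 1\big[\,xx'\le\theta\ \text{ or }\ \max\{x,x'\}\le s\,\big].$$

A node with score $x>s$ has $\delta_\Gamma(x)\le\theta/x$. When $0<\tau\theta\le1$, (1) therefore gives

$$\varepsilon(\Gamma_{s,\theta})\ \le\ s+\int_0^1\min\{1,\tau\theta/x\}\,dx\ =\ s+\tau\theta\ln\frac{e}{\tau\theta}.\tag{2}$$

### 4.3 Comparison with Every Graphon Scheme

Our tool is an inequality for partitions. For a partition $\mathcal A$ of a finite probability space, let $\Pi_{\mathcal A}$ denote conditional expectation given the cell. Norms are $L^2$ norms.

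**Lemma 1.** *Let $(\mathcal F_t)_{0<t\le1}$ be partitions that become finer as $t$ decreases. Let $\mathcal A$ be a random partition. Suppose that, for every $t$, any two points in the same cell of $\mathcal F_t$ are separated by $\mathcal A$ with probability at most $t/8$. Then every real function $h$ satisfies*

$$\mathbb E_{\mathcal A}\|\Pi_{\mathcal A}h\|^2\ \le\ \int_0^1\|\Pi_{\mathcal F_t}h\|^2\,dt.$$

*Proof.* (Sketch) Expand $\mathbb E_{\mathcal A}\Pi_{\mathcal A}h$ along the chain of partitions. Its variation inside a cell of $\mathcal F_t$ comes from events of probability at most $t/8$. Hardy's inequality sums these contributions without paying for the number of levels. See Appendix A. ∎

For a random graph $G$ and a real function $h$, let $\operatorname{mmse}_W(h)$ be the least mean squared error in estimating $h(G)$ from a sample of $W$.

**Theorem 1.** *Let $d,\tau\ge1$ and $0<\eta\le1/32$. Let $\Gamma$ be graded smoothing with $s=32\eta$ and $\theta=2048\,d\eta/\tau$. Then*

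$$\varepsilon(\Gamma)\le2048\,d\,\eta\ln(1/\eta),$$

*and the following hold for every graphon scheme $W$ with $\varepsilon(W)\le\eta$.*

*(a) For every distribution on $\mathcal G_d$ and every $h$, we have $\operatorname{mmse}_\Gamma(h)\le\operatorname{mmse}_W(h)$.*

*(b) If $W$ attains confidence $p$ on a task contained in $\mathcal G_d$, then $\Gamma$ attains confidence $p^2$ on it.*

*Proof.* (Sketch) Replace types by scores one node at a time, starting from the largest identifier. Two graphs in $\mathcal G_d$ differ on at most $2d$ pairs joining the current node to earlier nodes. Its pairs with later nodes are already arranged in nested sets. Lemma 1 then shows that the replacement cannot increase the error. Part (b) follows by sampling a label from the posterior and applying the minimax theorem. See Appendix A. ∎

The scheme $\Gamma$ depends on neither $W$ nor the task. Combining Theorem 1 with Proposition 1 gives the guarantee on radii.

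**Corollary 1.** *Let $0<\gamma\le1$ and $\rho\ge700/\gamma^2$. Consider a task in $\mathcal G_d$ whose graphs have at least $\rho\tau$ nodes and $\rho$ unused identifiers. Suppose a graphon scheme and a base classifier certify every correct label at radius $\rho$, with margin at least $\gamma$. Then graded smoothing, with parameters depending only on $d,\rho,\tau,\gamma$ and a suitable base classifier, certifies every correct label at radius*

$$\Big\lfloor\frac{\gamma^2\rho}{140000\,d\ln\rho}\Big\rfloor.$$

*Proof.* The given scheme has exposure below $1/\rho$ by Proposition 1(b). Let $j=\lceil20/\gamma^2\rceil\le21/\gamma^2$. The union of $j$ independent masks is a graphon scheme of exposure at most $\eta=j/\rho\le1/32$.

Given this union, a classifier can draw the $j$ masks from their conditional law and return the plurality of the $j$ votes. The empirical vote vector has expected squared error at most $1/j$, and a wrong plurality requires squared error at least $\gamma^2/2$. The union thus attains confidence $0.9$.

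By Theorem 1, $\Gamma$ attains confidence $0.81$, so its margin is at least $0.62$. Its exposure is at most $2048\cdot21\,d\ln\rho/(\gamma^2\rho)$. Proposition 1(a) finishes the proof. ∎

## 5. Implementation in Practice

Certification follows the usual Monte Carlo procedure.

1. Draw a score for each identifier and keep the edges selected by $\Gamma_{s,\theta}$. Scores can be drawn on demand, so this takes time linear in the graph size.
2. Run the base classifier, retraining it first in the poisoning setting.
3. Repeat to obtain confidence bounds $\underline{p_A}$ and $\overline{p_B}$.
4. Certify every $\rho<(\underline{p_A}-\overline{p_B})/(2\varepsilon)$, where $\varepsilon$ is the bound in (2).

This certificate is valid for every graph and every base classifier. Ordered sparsity is needed only for the comparison with other schemes. The estimator in Theorem 1(a) is the conditional mean, which is the population target of squared-loss training on smoothed samples.

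## 6. Evaluation

Our evaluation is analytical. We compare graded smoothing first with bi-smoothing and then with the best possible universal scheme.

### 6.1 Comparison with Bi-smoothing

Let $m\ge3$ and $k=\lceil2\log_2m\rceil+1$. The query node is the root of a tree with $m$ children, each of which has $k$ leaves. Each leaf carries one bit, and all other features are constant. Under every child, the parity of the $k$ bits equals the root's label. The *parity task* consists of all such assignments, with identifiers left over for the attacker. It has $n=1+m(k+1)$ nodes and lies in $\mathcal G_1$ when numbered from the root.

**Theorem 2.** *Consider the parity task with any $\tau\ge1$.*

*(a) For all $p_n,p_e$ and every base classifier, bi-smoothing fails to certify the correct label at radius $1$ on some graph of the task.*

*(b) Graded smoothing with $s=0$, $\theta=3/m$ and a two-round message-passing classifier certifies every correct label at radius $\lfloor m/(7\tau\ln m)\rfloor$.*

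*Proof.* (Sketch) The label stays hidden until some child keeps all its leaves. Bi-smoothing cannot make this more likely than the survival of one injected edge, unless that edge survives half the time. In graded smoothing, one child with score at most $\theta$ suffices. See Appendix A. ∎

Since $m/\ln m=\Theta(n/\log^2n)$, the radius rises from zero to nearly linear for fixed $\tau$. Part (a) allows abstention, so it also covers the node-aware-exclude variant of [1].

### 6.2 The Cost of Universality

Call a graphon scheme $V$ **$(d,\eta)$-universal** if it attains confidence $0.8$ on every task in $\mathcal G_d$ on which some graphon scheme of exposure at most $\eta$ attains confidence $0.9$. Tasks may have any size and may use edge attributes.

Put $U=d\ln(1/\eta)$. By Theorem 1, graded smoothing is $(d,\eta)$-universal with exposure $O(\eta U)$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $d,\tau\ge1$ and $0<\eta\le\min\{1/32,1/d^2\}$, every $(d,\eta)$-universal graphon scheme $V$ satisfies*

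$$\varepsilon(V)\ \ge\ c\,\eta\,\max\Big\{\ln\frac1\eta,\ \frac{U}{\ln U}\Big\}.$$

*Proof.* (Sketch) Secret sharing turns any increasing property of the surviving edges into a task. Stars then force $V$ to spend exposure $\Omega(\eta)$ at each of $\Omega(\log(1/\eta))$ degree scales. Random incidence patterns force a further factor $\Omega(d/\ln U)$ at each scale, because a mask containing all these patterns must be locally dense. See Appendix A. ∎

Take $\eta=1/\rho$. Each task in the definition is certified at radius $\Omega(\rho)$ by a scheme tailored to it. By Proposition 1(b), a scheme serving all of them loses the factor in Theorem 3. For fixed $d$, the cost of universality is therefore $\Theta(\log\rho)$.

## 7. Related Work

The closest work is [1], which supplies the threat model, the isolated-node assumption and the use of correlated edge deletions. Collective and message-interception certificates [3, 10] exploit the structure of message passing. AGNNCert and PGNNCert [4, 5] obtain deterministic certificates from hash partitions. Their node-centric versions rely on directed message passing and fall outside our model. AuditVotes [6] and ST-GPA [7] improve what is learned from a sparse sample. Outside graphs, Yang et al. [11] optimize the shape of additive noise for a given norm. We know of no earlier comparison of graph smoothing distributions that holds over all tasks and base classifiers.

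Our proofs draw on several earlier ideas. Masks defined by thresholding node scores are random threshold graphs [12]. Theorem 1(a) is a comparison in the less-noisy order of channels, expressed through squared error (see [13]). Polyanskiy and Wu compare a channel with an erasure channel [14] and apply such comparisons throughout a graph [15]. Lemma 1 is a multilevel analogue of their erasure comparison, and our node-by-node replacement follows the pattern of their tensorization argument. The lower bound uses standard secret sharing for monotone properties [16]. Its random construction is in the spirit of counting bounds for universal graphs [17].

## 8. Limitations and Future Work

Theorem 1 proves that a suitable base classifier exists. That classifier may use the mask and the identifiers, and we do not show that it can be computed or learned efficiently. The constants are too large to predict gains at the radii of current benchmarks.

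The comparison excludes schemes that inspect the graph before deleting edges, such as the projections used for node privacy [18]. It also excludes feature noise and certificates that inspect the base classifier.

Two questions remain open. One is whether the factor $\ln U$ between the upper and lower bounds can be removed. The other is whether Theorem 1 extends to $d$-degenerate graphs whose ordering is unknown.

## 9. Conclusion

Changing the deletion rule of bi-smoothing can raise a black-box certified radius from zero to nearly linear. On ordered sparse graphs and at constant margin, graded smoothing obtains every improvement available to graphon schemes, up to a factor $O(d\log\rho)$. When $\rho\ge d^2$ and edge attributes are allowed, no single graphon scheme can reduce this factor by more than its logarithm, up to constants.

## Appendix A. Theoretical Proofs

### A.1 Proof of Lemma 1

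We use Hardy's inequality [19]: every nonnegative $\varphi\in L^2(0,\infty)$ satisfies

$$\int_0^\infty\Big(\frac1r\int_0^r\varphi\Big)^2dr\ \le\ 4\int_0^\infty\varphi^2.$$

Discard points of probability zero. Write $\Pi_t=\Pi_{\mathcal F_t}$, and set $\mathcal F_t=\mathcal F_1$ for $t>1$. The hypothesis then holds for all $t>0$.

Replace $\mathcal A$ by its common refinement with $\mathcal F_1$. This preserves the hypothesis and cannot decrease the left side. Subtracting $\Pi_1h$ from $h$ now reduces both sides by $\|\Pi_1h\|^2$, so we may assume $\Pi_1h=0$. Define

$$\psi=\Pi_{\mathcal A}h,\qquad g=\mathbb E_{\mathcal A}\psi,\qquad J=\mathbb E_{\mathcal A}\|\psi\|^2=\langle g,h\rangle,\qquad K=\int_0^1\|\Pi_th\|^2dt.$$

We must show that $J\le K$.

**Expanding along the chain.** The chain contains finitely many distinct partitions. Hence there are $t_i\in(0,1]$ and mutually orthogonal projections $Q_i$ such that

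$$\Pi_t=\Pi_1+\sum_{i:\,t_i>t}Q_i$$

for all but finitely many $t$. In particular, $K=\sum_it_i\|Q_ih\|^2$.

Two points in a cell of the finest partition are separated by $\mathcal A$ with probability zero, so $g$ is constant on these cells. Also $\Pi_1g=\Pi_1h=0$. Thus $g=\sum_iQ_ig$, and Cauchy–Schwarz gives

$$J^2\ \le\ K\sum_i\frac{\|Q_ig\|^2}{t_i}\ =\ K\int_0^\infty\|g-\Pi_tg\|^2\,\frac{dt}{t^2}.\tag{3}$$

**Bounding the integral.** For a point $z$, let $\varphi_z$ be the nonincreasing rearrangement on $(0,1)$ of the random variable $|\psi(z)|$, extended by zero. Put $\Phi_z(r)=\int_0^r\varphi_z$. Every event $E$ of probability at most $r$ satisfies $\mathbb E_{\mathcal A}[\,|\psi(z)|\mathbf 1_E]\le\Phi_z(r)$.

Suppose $z,z'$ share a cell of $\mathcal F_t$. Then $\psi(z)=\psi(z')$ unless $\mathcal A$ separates them, so

$$|g(z)-g(z')|\le\Phi_z(t/8)+\Phi_{z'}(t/8).$$

Draw a cell of $\mathcal F_t$ according to its probability, and draw $z,z'$ independently from the conditional law on that cell. Then

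$$\|g-\Pi_tg\|^2=\tfrac12\,\mathbb E\,(g(z)-g(z'))^2\le2\,\mathbb E_z\Phi_z(t/8)^2.$$

Substituting $r=t/8$ and applying Hardy's inequality,

$$\int_0^\infty\|g-\Pi_tg\|^2\frac{dt}{t^2}\ \le\ \frac14\,\mathbb E_z\int_0^\infty\frac{\Phi_z(r)^2}{r^2}\,dr\ \le\ \mathbb E_z\int_0^\infty\varphi_z^2\ =\ J.$$

With (3), this gives $J^2\le KJ$, and hence $J\le K$. ∎

### A.2 Proof of Theorem 1

**Exposure.** Put $a=\tau\theta=2048\,d\eta$. If $a\ge1$, the claimed bound exceeds $1$. Otherwise (2) gives

$$\varepsilon(\Gamma)\le s+a\ln(1/\eta)-a\ln(2048/e)\le a\ln(1/\eta).$$

**Heavy types.** Call a type $y$ *heavy* if $\tau\delta_W(y)>1$. Let

$$\alpha=\mathbb P(y\text{ is heavy}),\qquad\beta=\mathbb E\big[\delta_W(y)\,\mathbf 1[y\text{ is not heavy}]\big].$$

By (1),

$$\alpha+\tau\beta\le2\eta.\tag{4}$$

Let $W'$ be zero on pairs of heavy types and equal to $W$ elsewhere, and write $\delta'=\delta_{W'}$. Every pair contributing to $W'$ has a type that is not heavy, so $\mathbb E\,\delta'(y)\le2\beta$.

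**Intermediate masks.** For $0\le v\le N$, define a mask $M_v$ as follows. Identifiers $u\le v$ draw types $y_u$, and identifiers $w>v$ draw scores $x_w$.

- A pair of typed nodes follows $W$.
- A pair of scored nodes follows $\Gamma$.
- A pair with $u$ typed and $w$ scored is kept if $x_w\le32d\,\delta'(y_u)$, or if $y_u$ is heavy and $x_w\le s$.

Thus $M_N$ has the law of $W$, and $M_0$ has the law of $\Gamma$.

A fixed mask $M$ partitions the graphs according to their samples. Since masks are independent of $G$, the least mean squared error is $\|h\|^2-\mathbb E_M\|\Pi_Mh\|^2$. For (a), it suffices to prove

$$\mathbb E\|\Pi_{M_v}h\|^2\le\mathbb E\|\Pi_{M_{v-1}}h\|^2\qquad(1\le v\le N).\tag{5}$$

**One replacement.** Condition on the types and scores of all nodes other than $v$, and on the mask away from $v$. Condition also on the records revealed there and on the query node's features. These data have the same joint law with $G$ under $M_v$ and $M_{v-1}$. The remaining randomness of each mask is independent of them and of $G$.

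Work under the resulting conditional law of $G$. Let $\mathcal A$ partition the graphs by the records that $M_v$ reveals at $v$. Let $\mathcal F_t$ partition them by the records that $M_{v-1}$ reveals at $v$ when $x_v=t$. Smaller scores keep more pairs, so these partitions are nested.

Fix $G,G'$ in one cell of $\mathcal F_t$. If $\mathcal A$ separates them, then $M_v$ keeps a pair $e\ni v$ with $G_e\ne G'_e$. This pair is not kept by $M_{v-1}$ at score $t$. There are three cases.

1. *Either $e=uv$ with $u<v$ and both types heavy, or $e=vw$ with $w>v$, $y_v$ heavy and $x_w\le s$.* In both situations $M_{v-1}$ would keep $e$ if $t\le s$. So $t>s$ and $y_v$ is heavy. This case has probability at most
$$\frac{\alpha t}{s}=\frac t{16}\cdot\frac{\alpha}{2\eta}.$$

2. *$e=vw$ with $w>v$ and $x_w\le32d\,\delta'(y_v)$.* Since $e$ is not kept at score $t$, we have $x_w>\theta/t$. Hence $32d\,\delta'(y_v)>\theta/t$, an event that does not depend on $w$. By Markov's inequality, its probability is at most
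$$\frac{64\,d\beta t}{\theta}=\frac t{16}\cdot\frac{\tau\beta}{2\eta}.$$

3. *$e=uv$ with $u<v$, and the types are not both heavy.* Since $G,G'\in\mathcal G_d$, at most $2d$ nodes $u<v$ have $G_{uv}\ne G'_{uv}$. Each satisfies $\delta'(y_u)<t/(32d)$, because $uv$ is not kept at score $t$. The pair $uv$ is kept in this way with probability $\delta'(y_u)$. This case therefore has probability at most $t/16$.

By (4), the three bounds sum to at most $t/8$. Applying Lemma 1 and averaging over the conditioning proves (5), and hence (a).

**Classification.** Fix any distribution on the task, and let $\pi_\ell$ be the posterior probability of label $\ell$ given the sample. A classifier that draws its answer from this posterior is correct with probability $\mathbb E\sum_\ell\pi_\ell^2$. Applying (a) to the indicator of each label gives

$$\mathbb E_\Gamma\sum_\ell\pi_\ell^2\ \ge\ \mathbb E_W\sum_\ell\pi_\ell^2\ \ge\ \big(\mathbb E_W\max_\ell\pi_\ell\big)^2\ \ge\ p^2.$$

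So for every distribution on the task, some classifier for $\Gamma$ has average success at least $p^2$. There are finitely many graphs and finitely many deterministic classifiers. By the minimax theorem, one randomized classifier has success at least $p^2$ on every graph of the task. ∎

### A.3 Proof of Theorem 2

**(a)** Put $a=1-p_n$ and $b=1-p_e$. Attach one injected node to the root. Let $I$ be the event that its edge survives, so $\mathbb P(I)=a^2b$. If the correct label $\ell$ is certified for a base classifier $f$, then

$$\mathbb E\big[\mathbf 1_{I^c}\,(\mathbf 1[f=\ell]-\mathbf 1[f=1-\ell])\big]>a^2b.\tag{6}$$

The left side is at most $1-a^2b$, so $(ab)^2\le a^2b<1/2$.

Suppose (6) holds on every graph of the task, and average it over a uniformly random one. Given a mask in which no child keeps all $k$ leaf edges, the sample is independent of the label. Such masks contribute zero. The averaged left side is therefore at most

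$$m\,a(ab)^k=a^2b\cdot m(ab)^{k-1}\le a^2b\cdot m\,2^{-(k-1)/2}\le a^2b,$$

which contradicts (6).

**(b)** Each child that sees all $k$ of its leaves sends their parity to the root. The root returns a received parity, or abstains if there is none. It is never wrong on a clean graph.

A child with score at most $\theta$ keeps all its edges, so the margin is at least $1-(1-3/m)^m>0.95$. If $3\tau>m$, the claimed radius is zero. Otherwise (2) gives $\varepsilon\le(3\tau/m)\ln m$. At the claimed radius, $2\rho\varepsilon\le6/7$, and Proposition 1(a) applies. ∎

### A.4 Proof of Theorem 3

**Step 1: Increasing properties are tasks.** Let $H\in\mathcal G_d$, and let $\mathcal P$ be a family of edge sets of $H$ that is closed under adding edges. Write $\mathbb P_W(\mathcal P)$ for the probability that the surviving edge set lies in $\mathcal P$. We claim that

$$\varepsilon(W)\le\eta\ \text{ and }\ \mathbb P_W(\mathcal P)\ge0.8\quad\Longrightarrow\quad\mathbb P_V(\mathcal P)\ge0.6.\tag{7}$$

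This is trivial if $\emptyset\in\mathcal P$. Otherwise, for each $F\in\mathcal P$, give every edge of $F$ a separate attribute bit, and require these bits to have parity equal to the label. The task consists of all such assignments.

A surviving set in $\mathcal P$ determines the label. By guessing in the remaining cases, $W$ attains confidence $0.9$. For a uniformly random assignment, a surviving set outside $\mathcal P$ reveals nothing about the label. Universality thus gives $0.8\le(1+\mathbb P_V(\mathcal P))/2$, which proves (7).

Now set

$$L=\lceil d\log_2(14/\eta^2)\rceil+7,\qquad D=4\ln L+8,\qquad\kappa=\max\Big\{\frac12,\frac d{4D}\Big\}.$$

Note that $L=O(U)$ and $D=O(\ln U)$. Steps 2 and 3 prove that

$$\mathbb P\big(\delta_V(y)\ge\nu/64\big)\ge\frac{\mu}{1000}\quad\text{whenever }\ \eta\le\mu\le\tfrac12,\ \ 0<\nu\le\tfrac12,\ \ \tau\mu\nu\le\kappa\eta.\tag{8}$$

**Step 2: The case $\kappa=1/2$.** Let $H$ consist of $n_0=\lceil2/\mu\rceil\le3/\mu$ disjoint stars with $m$ leaves each, with the centers numbered first. Let $\mathcal P$ say that some star keeps at least $\nu m/2$ edges.

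Let $W$ have two special types, of probabilities $\mu$ and $\nu$, and keep exactly the pairs joining one to the other. By (1), $\varepsilon(W)\le2\tau\mu\nu\le\eta$. As $m\to\infty$, the law of large numbers gives

$$\liminf\mathbb P_W(\mathcal P)\ge1-e^{-2}>0.8,\qquad\limsup\mathbb P_V(\mathcal P)\le n_0\,\mathbb P(\delta_V(y)\ge\nu/2).$$

By (7), $\mathbb P(\delta_V(y)\ge\nu/2)\ge\mu/5$, which implies (8).

**Step 3: The case $\kappa=d/(4D)>1/2$.** Let $H$ have $n_0=\lceil6d/\mu\rceil\le7d/\mu$ *centers*, numbered first. For every set $I$ of $d$ centers, add $m$ *followers* adjacent exactly to $I$. Then $H\in\mathcal G_d$. We take $m$ large in terms of all other parameters.

*The competing schemes.* Choose $S_1,\dots,S_L\subseteq[2d]$ at random, including each element in each set independently with probability $D/d$. The scheme $W_S$ has center types $i\in[2d]$, each of probability $\mu/(2d)$. It has follower types $j\in[L]$, each of probability $\nu/L$, and one further type with the remaining probability. It keeps exactly the pairs joining a center type $i$ to a follower type $j$ with $i\in S_j$.

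By Markov's inequality, $\sum_j|S_j|\le4DL$ with probability at least $1/2$. In that case,

$$\varepsilon(W_S)\le4\tau\mu\nu D/d\le\eta.\tag{9}$$

Let $\mathcal P_S$ say that there are a set $I$ of $d$ centers, an injection $\sigma:I\to[2d]$, and disjoint sets $F_1,\dots,F_L$ of followers of $I$ such that:

- each $F_j$ has size at least $\nu m/(2L)$;
- every follower in $F_j$ keeps all its edges to $\sigma^{-1}(S_j)$.

This property is increasing. Under $W_S$, each center type is absent from the centers with probability at most $e^{-3}$. So at least $d$ center types appear with probability at least $1-2e^{-3}>0.9$. Choose $d$ centers of distinct center types, let $\sigma$ record these types, and group their followers by type. The law of large numbers gives $\mathbb P_{W_S}(\mathcal P_S)\ge0.8$ for every $S$ when $m$ is large.

*The scheme $V$.* Suppose (8) fails. Call a center *high* if its type has $\delta_V\ge\nu/64$, and *low* otherwise. The expected number of high centers is at most $7d/1000$. By Markov's inequality and the law of large numbers, both of the following hold with probability at least $0.97$:

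- at most $d/4$ centers are high;
- for every $I$, each low center in $I$ keeps at most $\nu m/32$ edges to followers of $I$.

Fix such an outcome of $V$, leaving only $S$ random. Fix also $I$ and $\sigma$. For a follower $w$ of $I$, let $r(w)$ count its surviving edges to low centers. Then

$$\sum_wr(w)\le d\nu m/32.\tag{10}$$

Call $w$ *dense* if $r(w)>d/4$, and *sparse* otherwise. By (10), at most $\nu m/8$ followers are dense. Each sparse follower has lost at least $d/2$ of its edges.

The sets $R_j=\sigma^{-1}(S_j)$ are independent, and each contains every center of $I$ independently with probability $D/d$. Call $j$ *lucky* if at least $\nu m/(4L)$ sparse followers keep all their edges to $R_j$.

The probability that $R_j$ contains no low center is at most $e^{-D/2}$. For a sparse follower $w$, consider the event that $R_j$ contains a low center and $w$ keeps all its edges to $R_j$. On this event, $R_j$ contains one of $r(w)$ specified centers and avoids at least $d/2$ others. Its probability is at most $r(w)(D/d)e^{-D/2}$. By (10) and Markov's inequality,

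$$\mathbb P_S(j\text{ is lucky})\le\Big(1+\frac{LD}{8}\Big)e^{-D/2}\le\frac1{16}.$$

The last step uses $e^{-D/2}\le e^{-4}$, $Le^{-D/4}=e^{-2}$ and $De^{-D/4}\le4/e$.

Suppose $(I,\sigma)$ witnesses $\mathcal P_S$. At most $L/2$ of the disjoint sets $F_j$ contain $\nu m/(4L)$ or more dense followers. All other indices are lucky. By independence, at least $L/2$ indices are lucky with probability at most $2^L16^{-L/2}=2^{-L}$.

Since $\mu\ge\eta$ and $d^2\le1/\eta$, the number of pairs $(I,\sigma)$ is at most

$$(2dn_0)^d\le(14/\eta^2)^d\le2^{L-7}.$$

A union bound gives $\mathbb E_S\,\mathbb P_V(\mathcal P_S)\le0.03+2^{-7}<0.04$. Hence $\mathbb P_V(\mathcal P_S)\ge0.6$ with probability at most $1/15$ over $S$. Some $S$ therefore satisfies both (9) and $\mathbb P_V(\mathcal P_S)<0.6$. This contradicts (7) and proves (8).

**Step 4: Summing over scales.** Put $b=\kappa\eta$. Then $2b\ge\eta$ and $4b\le2d\eta\le2\sqrt\eta\le\eta^{1/4}$. For each $r\in[2b,1/2]$, apply (8) with $\nu=r/\tau$ and $\mu=b/r$. By (1),

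$$\varepsilon(V)\ \ge\ \frac12\int_0^1\mathbb P(\tau\delta_V(y)\ge u)\,du\ \ge\ \frac1{128}\int_{2b}^{1/2}\frac{b}{1000\,r}\,dr\ \ge\ \frac{\kappa\,\eta\ln(1/\eta)}{512000}.$$

Since $\kappa=\Omega(\max\{1,d/\ln U\})$, the theorem follows. ∎
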